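# The strong law for the bootstrap mean with arbitrary resample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Efron's bootstrap of independent, identically distributed real observations when all resamples are generated from one sequence of uniform variables. Almost sure convergence to zero of the centred and normed bootstrap sum is shown to be equivalent to its conditional complete convergence. This holds for every distribution, every sequence of resample sizes and every sequence of norming constants. For integrable, non-degenerate observations it gives an explicit necessary and sufficient condition for the strong law. For each $p\ge1$ we also determine all sequences of sizes that give the strong law for every distribution with a finite $p$th moment. These results correct and replace the strong laws of Csörgő (1992).

**AMS Subject Classifications:** Primary 60F15; Secondary 62G09.

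**Keywords:** Bootstrap, sample mean, strong law of large numbers, complete convergence.

## 1. Results and discussion

Throughout, $X,X_1,X_2,\dots$ are independent, identically distributed real random variables with sample means $\bar X_n$, and $m(1),m(2),\dots$ are positive integers. No monotonicity or growth is assumed of the sizes $m(n)$. An almost sure statement about bootstrap samples involves their joint law for different $n$, and we use the construction of Csörgő (1992). Take independent uniform variables $U_1,U_2,\dots$ on $(0,1)$, independent of the data $\{X_j\}$, and put

$$J_{n,i}=\lceil nU_i\rceil,\qquad S_n=\sum_{i=1}^{m(n)}X_{J_{n,i}},\qquad \mu_n=\frac{S_n}{m(n)}.\tag{1.1}$$

We write $P^*$ and $E^*$ for probability and expectation given the data. The problem is to decide when

$$\mu_n\to E(X)\quad\text{almost surely.}\tag{1.2}$$

The first sufficient conditions are due to Athreya (1983). Csörgő (1992) stated (1.2) for $E|X|^{1+\delta}<\infty$ and $m(n)\ge cn^{1-\delta}$, $0\le\delta<1$, and for finite variance with sizes such as $(\log n)^{1+\delta}$, $\delta>0$. He conjectured that these rates are nearly necessary. Arenal-Gutiérrez, Matrán and Cuesta-Albertos (1996) re-examined both papers and proved (1.2) when $E|X|^p<\infty$, $p\geq 1$, and $m(n)/(n^{1/p}\log n)\to\infty$. For later work on random weights and uniform laws see Chen, Zhang and Sung (2019) and Spencer and Miller (2022).

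The closest earlier work is that of Csörgő and Wu (2000); see also the survey by Csörgő and Rosalsky (2003). They used the sparsity of overlaps between resamples to link almost sure and complete convergence in two models of the bootstrap. They characterized complete convergence by a relation between moments and sizes, and obtained the first necessary conditions for (1.2).

Our main result makes the link between the two modes of convergence an equivalence, with no assumption on the distribution, the sizes or the normalization.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let the law of $X$ and the sizes $m(n)$ in (1.1) be arbitrary, let $c_n>0$ be constants, and let $a_n$ be measurable functions of the data. If almost surely $|S_n-a_n|\le c_n$ for all large $n$, then*

$$\sum_{n}P^*\{|S_n-a_n|>Kc_n\}<\infty\quad\text{a.s.}$$

*Consequently, $(S_n-a_n)/c_n\to0$ almost surely if and only if*

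$$\sum_nP^*\{|S_n-a_n|>\varepsilon c_n\}<\infty\quad\text{a.s. for every }\varepsilon>0.\tag{1.3}$$

Condition (1.3) involves one resample at a time. By the Borel–Cantelli lemma, a strong law that holds for (1.1) therefore holds, with the same rate, for every joint construction of the bootstrap samples.

To make the condition explicit for (1.2), let $B_k=\{n:2^k\le n<2^{k+1}\}$, $Z=\max(1,|X|)$ and $G(x)=P\{Z\ge x\}$. For $\varepsilon>0$, $x\ge1$ and $\pi\ge0$ set

$$\phi_n(x,\pi)=\min\{\tfrac12,\ \pi x,\ \pi m(n)\}^{\lceil\varepsilon m(n)/x\rceil},\qquad \beta_n=\sup\{\phi_n(x,G(x)):x\ge1,\ G(x)\ge1/n\}.$$

**Theorem 2.** *Let $X$ be integrable and non-degenerate, and let the sizes be arbitrary. Then (1.2) holds if and only if, for every $\varepsilon>0$,*

$$\sum_k2^kE\min\Big\{1,\sum_{n\in B_k}\phi_n(Z,1/n)\Big\}<\infty\tag{1.4}$$

*and*

$$\sum_n\beta_n<\infty.\tag{1.5}$$

Condition (1.4) controls repeated draws of one exceptional observation. Condition (1.5) controls excessive sampling at levels that the data are expected to reach. For moment classes we obtain conditions on the sizes alone. Put

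$$w(x)=\sum_{k\ge0}\min\Big\{2^k,\sum_{n\in B_k,\ m(n)\le x}m(n)\Big\}.$$

**Corollary.** (a) *Let $1\le q<2$ and $p>q$. Then $m(n)^{1-1/q}(\mu_n-\bar X_n)\to0$ almost surely for every $X$ with $E|X|^p<\infty$ if and only if*

$$\sup_{x\ge1}\,x^{-p/q}w(x)<\infty.\tag{1.6}$$

*For $q=1$ this convergence is (1.2).*

(b) *The law (1.2) holds for every integrable $X$ if and only if there is a constant $C\geq 1$ such that*

$$\#\{n:M\le m(n)<2M,\ m(n)\le tn\}\le C^t\quad\text{for all }M,t\ge1.\tag{1.7}$$

(c) *Conditions (1.6) and (1.7) follow from $\liminf m(n)/n^{q/p}>0$ and $\liminf m(n)/(n\log n)>0$, respectively. For non-decreasing sizes the converses also hold.*

Part (c) shows that the growth conditions in Csörgő (1992) are not sufficient. In particular, $m(n)=n$ does not give (1.2) for every integrable $X$. In the proof given there, Chebyshev bounds are summed over all $n$, while the series (2.2) of that paper controls them only along a geometric subsequence. The weak law of that paper is unaffected.

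For regular sizes, relations between moments and growth of the kind in (c) go back to the papers cited above. For general sizes no rate of growth is necessary. Indeed, (1.7) holds if $m(n_i)=2^i$ along an arbitrarily sparse sequence $n_1<n_2<\cdots$ and $m(n)=n^2$ elsewhere.

Theorem 1 is a converse Borel–Cantelli lemma for events that all depend on the same $U_i$. To prove it we tilt each resample towards a large deviation. Exchangeability of the data makes the tilts for different $n$ nearly orthogonal, so if too many of them are cheap, one of the deviations occurs. The last step is the truncated second moment method for likelihood ratios, familiar from detection theory (Ingster and Suslina, 2003). I have not tried to optimize $K$.

## 2. Proofs

When $n\in B_k$, $k\ge1$, we write $m=m(n)$, $N=2^k$ and $D(n)=D_k=\{j:N/2<j\le N\}$. The sets $D_k$ are disjoint, and $1/4<|D(n)|/n\le1/2$. The symbol $\operatorname{av}$ denotes an arithmetic mean, and *dyadic* means belonging to $\{1,2,4,\dots\}$. Primed bootstrap variables are built from the same data and an independent copy of $\{U_i\}$.

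We use the following standard facts.

* Lévy's inequality: $P\{\max_i\|\xi_i\|>t\}\le2P\{\|\sum\xi_i\|>t\}$ for independent symmetric random vectors (Ledoux and Talagrand, 1991, Proposition 2.3).
* The contraction principle: $P\{|\sum\sigma_ib_i|\ge t\}\le2P\{|\sum\sigma_id_i|\ge t\}$ for independent random signs $\sigma_i$ and numbers $|b_i|\le|d_i|$ (ibid., Theorem 4.4).
* The Paley–Zygmund inequality: $P\{W\ge EW/2\}\ge(EW)^2/(4EW^2)$ for $W\ge0$.
* The series test: for $V_k\ge0$, the condition $\sum E\min(1,V_k)<\infty$ implies $\sum V_k<\infty$ a.s., and the converse holds for independent $V_k$.

Let $I_{n,j}=((j-1)/n,j/n]$. Since $n\le4(j-1)$ for $n\in B_k$ and $j\in D_k$,

$$I_{n,j}\cap I_{n',j}=\emptyset\qquad\text{if } j\in D_k,\quad n,n'\in B_k,\quad |n-n'|\ge4.\tag{2.1}$$

**Lemma.** *Let $8\le n\le n'-4$. Let $g$ and $h$ be real functions on the positive integers, each with sum zero, vanishing outside $D(n)$ and $D(n')$ respectively. Let $\tau$ fix $1$ and permute the elements of each $D_k$ uniformly at random, independently for different $k$. If $\varphi(u)=g(\tau\lceil nu\rceil)$ and $\psi(u)=h(\tau\lceil n'u\rceil)$, then, with an absolute constant $C$,*

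$$E\Big(\int_0^1\varphi\psi\Big)^2\le\frac Cn\int_0^1\varphi^2\int_0^1\psi^2 .$$

**Proof.** Normalize so that $\sum g^2=\sum h^2=1$. The integrals on the right are then $1/n$ and $1/n'$. Put $M=|D(n')|$.

Suppose first that $D(n)\ne D(n')$, and condition on $\varphi$. Then $\int\varphi\psi=\sum_{j\in D(n')}v_jh(\tau j)$, where $v_j=\int_{I_{n',j}}\varphi$ and $\sum v_j^2\le1/(nn')$. The second moment of this sum is $\sum(v_j-\operatorname{av}v)^2/(M-1)$, which gives the claim.

If $D(n)=D(n')$, write $\int\varphi\psi=\sum\lambda_{jj'}g(\tau j)h(\tau j')$, where $j,j'\in D(n)$ and $\lambda_{jj'}\le1/n$ is the length of $I_{n,j}\cap I_{n',j'}$. At most $3M$ pairs have $\lambda_{jj'}>0$. Each shares an index with at most ten such pairs, and each has $j\ne j'$ by (2.1).

If $j_1,\dots,j_4$ take $s$ distinct values, then

$$|E\,g(\tau j_1)h(\tau j_2)g(\tau j_3)h(\tau j_4)|\le CM^{-s}.$$

Indeed, the expectation is a sum over $s$-tuples of distinct indices, divided by $M(M-1)\cdots(M-s+1)$. By inclusion and exclusion, that sum is a bounded linear combination of products of the numbers $\sum_jg(j)^ah(j)^b$. These vanish when $a+b=1$ and lie in $[-1,1]$ when $a+b\ge2$.

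In the expansion of the square, disjoint pairs have $s=4$ and the others have $s\ge2$. The second moment is therefore at most a constant times $n^{-2}(M^2M^{-4}+M\cdot M^{-2})$, which is $O(n^{-3})$. $\square$

**Proof of Theorem 1.** The second assertion follows from the first, applied to $\varepsilon c_n/K$, and the Borel–Cantelli lemma. To prove the first, we shift $X$ and adjust $a_n$ so that $0$ is a median of $X$.

Call an index set $D$ *balanced* if at least a third of the $X_j$, $j\in D$, are non-negative and at least a third are non-positive. Almost surely $\{1,\dots,n\}$ and $D(n)$ are balanced for all large $n$.

*Step 1: large observations.* Given the data, apply Lévy's inequality in the maximum norm to the vectors

$$\xi_i=\big(c_n^{-1}(X_{J_{n,i}}-X_{J'_{n,i}})I(i\le m(n))\big)_{n_0\le n\le n_1}.$$

Letting $n_1\to\infty$ and then $n_0\to\infty$, we find that almost surely $\max_{i\le m}|X_{J_{n,i}}-X_{J'_{n,i}}|\le2c_n$ for all large $n$. It follows that

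$$\max_{i\le m}|X_{J_{n,i}}|\le2c_n\quad\text{for all large }n,\text{ a.s.}\tag{2.2}$$

To see this, fix the data and $\{U_i\}$. By balance, each violation of the inequality in (2.2) at a large $n$ produces a violation of the preceding bound with conditional probability at least $1/3$. Infinitely many of the former would give infinitely many of the latter with conditional probability at least $1/3$.

For $x\ge0$ put

$$B_k(x)=\{n\in B_k:2c_n<x\},\qquad w_k(x)=\min\Big\{N,\sum_{n\in B_k(x)}m(n)\Big\}.$$

Let $W_k(x)$ count those $j\in D_k$ that equal $J_{n,i}$ for some $n\in B_k(x)$ and $i\le m(n)$. Clearly $W_k(x)\le w_k(x)$.

By (2.1), for fixed $j\in D_k$ no point lies in more than four of the intervals $I_{n,j}$, $n\in B_k$. Hence $U_i$ causes $j$ to be counted with probability at least $\#\{n\in B_k(x):m(n)\ge i\}/(8N)$. By independence of the $U_i$,

$$EW_k(x)\ge\frac N2\big(1-e^{-w_k(x)/(8N)}\big)\ge\frac{w_k(x)}{32}.$$

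For $j\in D_k$, $k\geq1$, consider the event that $j$ is drawn in some resample $n\in B_k(|X_j|)$. These events are independent given $\{U_i\}$, and by (2.2) only finitely many occur. Thus

$$\sum_k\int W_k(x)\,P\{|X|\in dx\}<\infty\quad\text{a.s.}$$

Choose an event $F$ of probability at least $63/64$ on which this sum is bounded. Since $E(W_k(x);F)\ge w_k(x)/64$, we get

$$\sum_kEw_k(|X|)<\infty.\tag{2.3}$$

By (2.3), $\sum_k\sum_{j<2N}N^{-1}w_k(|X_j|)<\infty$ a.s. Only finitely many terms can equal $1$, so the minimum with $N$ may be dropped from $w_k$ in this series. A union bound now gives

$$\sum_nP^*\Big\{\max_{i\le m}|X_{J_{n,i}}|>2c_n\Big\}<\infty\quad\text{a.s.}\tag{2.4}$$

The implication from (2.3) to (2.4) holds for any $X$ and any $c_n$.

*Step 2: truncation.* For all $j\geq 1$ set $y_{n,j}=X_jI(|X_j|\le2c_n)/(2c_n)\in[-1,1]$, and let

$$T_n=\sum_{i\le m}\big(y_{n,J_{n,i}}-\operatorname{av}_{j\le n}y_{n,j}\big),\qquad v_n=E^*T_n^2 .$$

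If $D$ is balanced and $\Phi\ge0$ is even and non-decreasing on $[0,\infty)$, then

$$\operatorname{av}_{j\in D}\Phi(y_{n,j})\le3\operatorname{av}_{j,j'\in D}\Phi(y_{n,j}-y_{n,j'}).\tag{2.5}$$

Off the event in (2.4) we have $(S_n-a_n)/(2c_n)=T_n+d_n$, where $d_n$ depends only on the data. Thus almost surely $|T_n+d_n|\le1/2$ for all large $n$, and $P^*\{|T_n+d_n|\le1/2\}\to1$.

If $v_n>1$, then $E^*(T_n-T_n')^4\le12v_n^2+8v_n\le20v_n^2$, and the Paley–Zygmund inequality gives $P^*\{|T_n-T_n'|>1\}\ge1/20$. Therefore $v_n\le1$ eventually. By Chebyshev's inequality and (2.5), almost surely for all large $n$,

$$|d_n|\le\tfrac52,\qquad |T_n|\le3,\qquad m\operatorname{av}_{j\le n}y_{n,j}^2\le6 .\tag{2.6}$$

It remains to show that $\sum P^*\{|T_n|>K'\}<\infty$ a.s. for an absolute constant $K'$.

*Step 3: few resamples admit a cheap tilt.* Let $A=240$ and $R=8A+13$. For a finite index set $D$ define

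$$H_n(\theta,D)=m\log\operatorname{av}_{j\in D}\cosh(\theta y_{n,j}),\qquad \theta_n(D)=\sup\{\theta\ge0:H_n(\theta,D)\le6A\theta\}\in[0,\infty].$$

We claim that

$$\sum_n\exp\{-(R+1)\theta_n(D(n))\}<\infty\quad\text{a.s.}\tag{2.7}$$

Let $\mathcal G$ be generated by the order statistics of each of the samples $(X_j:j\in D_k)$. Given $\mathcal G$, these samples are arranged by independent uniform permutations.

Fix an integer $\theta\ge1$ and put $\ell=\lceil e^{4A\theta}\rceil$. Call $n$ *critical* if $n\ge e^{R\theta}$, the set $D(n)$ is balanced, and

$$m\operatorname{av}_{j\in D(n)}y_{n,j}^2\le24,\qquad H_n(\theta,D(n))>6A\theta .$$

Let $F_\theta\in\mathcal G$ be the event that at least $4\ell$ integers are critical. On $F_\theta$, let $\mathcal N$ consist of every fourth one among the first $4\ell$. Then $\mathcal N$ is $\mathcal G$-measurable and has $\ell$ elements, at mutual distances at least $4$.

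For $n\in\mathcal N$ write $D=D(n)$, $y_j=y_{n,j}$, $\bar y=\operatorname{av}_Dy_j$ and

$$\Lambda(s)=m\log\operatorname{av}_{j\in D}e^{s(y_j-\bar y)} .$$

By (2.5) with $\Phi(y)=\cosh(\theta y)-1$, and the inequality $1+3a\le(1+a)^3$ for $a\geq0$,

$$\Lambda(\theta)+\Lambda(-\theta)=m\log\operatorname{av}_{j,j'\in D}\cosh(\theta(y_j-y_{j'}))\ge H_n(\theta,D)/3>2A\theta .$$

As $\Lambda(0)=\Lambda'(0)=0$, we can choose, $\mathcal G$-measurably, an $s\in[-\theta,\theta]$ with $|\Lambda'(s)|=A$. Define

$$\rho_n(j)=\frac{e^{s(y_j-\bar y)}}{\operatorname{av}_{j'\in D}e^{s(y_{j'}-\bar y)}}\quad(j\in D),\qquad \rho_n(j)=1\quad(j\notin D),\qquad L_n=\prod_{i\le m}\rho_n(J_{n,i}).$$

Under the probability $dQ_n=L_n\,dP^*$, the indices $J_{n,i}$, $i\le m$, are independent and take the value $j\le n$ with probability $\rho_n(j)/n$. In particular,

$$|E_{Q_n}T_n|=\frac{|D|}{n}|\Lambda'(s)|\ge\frac A4.$$

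The $y_j$ lie in an interval of length $2$, so $|\Lambda'|\le2m$ and $|\Lambda'''|\le2\Lambda''$. Integrating the latter gives $\Lambda''(s)\le\Lambda''(0)+2A$. Hence

$$m\operatorname{av}_D\rho_n(j)y_j^2=\Lambda''(s)+m\Big(\bar y+\frac{\Lambda'(s)}m\Big)^2\le2m\operatorname{av}_Dy_j^2+6A\le48+6A .$$

For large $\theta$ the last bound in (2.6) holds throughout $\mathcal N$, and so $\operatorname{Var}_{Q_n}T_n\le30+3A$. Chebyshev's inequality gives

$$Q_n\{|T_n|\le3\}\le\frac{30+3A}{(A/4-3)^2}<\frac14 .$$

Also $E_{Q_n}\log L_n=(|D|/n)(s\Lambda'(s)-\Lambda(s))\le A\theta/2$, while $E_{Q_n}(\log L_n)^-=E^*L_n(\log L_n)^-\le1$. Markov's inequality gives $Q_n\{L_n>\ell\}\le1/4$. Therefore $M_n=L_nI(L_n\le\ell,\ |T_n|>3)$ satisfies

$$E^*M_n\ge\tfrac12,\qquad E^*M_n^2\le\ell .\tag{2.8}$$

Next put $\varphi_n(u)=\rho_n(\lceil nu\rceil)-1$, which has integral zero. For distinct $n,n'\in\mathcal N$,

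$$E^*M_nM_{n'}\le\Big(1+\int\varphi_n\varphi_{n'}\Big)^{\min(m(n),m(n'))}\le e^{\Gamma_{nn'}},\qquad \Gamma_{nn'}=\sqrt{m(n)m(n')}\,\Big|\int\varphi_n\varphi_{n'}\Big| .$$

On $D$, the value $\rho_n(j)$ is a $\mathcal G$-measurable function of $y_j$ with Lipschitz constant at most $\theta e^{2\theta}$. Thus $m\int\varphi_n^2\le12\theta^2e^{4\theta}\le12e^{6\theta}$. The Lemma applies conditionally on $\mathcal G$, and Markov's inequality yields, on $F_\theta$,

$$P\Big\{\max_{n\ne n'}\Gamma_{nn'}>1\,\Big|\,\mathcal G\Big\}\le144\,C\ell^2e^{12\theta}e^{-R\theta}\le C'e^{-\theta}.$$

By the Borel–Cantelli lemma, almost surely all $\Gamma_{nn'}\le1$ whenever $\theta$ is large and $F_\theta$ occurs. For such $\theta$, (2.8) and the Cauchy–Schwarz inequality give

$$P^*\{|T_n|>3\text{ for some }n\ge e^{R\theta}\}\ge\frac{(E^*\sum_{\mathcal N}M_n)^2}{E^*(\sum_{\mathcal N}M_n)^2}\ge\frac{\ell^2/4}{\ell^2+e\ell^2}>\frac1{15}.$$

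By (2.6), the left side tends to zero almost surely as $\theta\to\infty$. Hence only finitely many $F_\theta$ occur.

The balance and variance requirements in the definition of a critical integer hold for all large $n$, the latter by (2.6). So almost surely, for all large integers $\theta$,

$$\#\{n:\theta_n(D(n))<\theta\}\le e^{R\theta}+4\ell\le2e^{R\theta}.$$

This proves (2.7).

*Step 4: the whole sample.* Split $\{1,\dots,2N\}$ into four consecutive sets $D_{k,1},\dots,D_{k,4}$ of equal size, so that $D_{k,2}=D_k$. Put

$$V_{k,l}=\sum_{n\in B_k}\exp\{-(R+1)\theta_n(D_{k,l})\}.$$

The $V_{k,2}$ are independent, and the law of $V_{k,l}$ does not depend on $l$. By (2.7) and the series test, $\sum_kV_{k,l}<\infty$ a.s. for each $l$. Thus $\sum_ne^{-(R+1)\theta_n^*}<\infty$ a.s., where $\theta_n^*=\min_l\theta_n(D_{k,l})$ for $n\in B_k$.

For finite $\theta\in[0,\theta_n^*]$, convexity gives $H_n(\theta,D_{k,l})\le6A\theta$ for all $l$. By Jensen's inequality and the convexity of $\cosh$,

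$$E^*e^{\pm\theta T_n/2}\le E^*e^{\theta(T_n-T_n')/2}\le\big(\operatorname{av}_{j\le n}\cosh\theta y_{n,j}\big)^m\le\prod_{l=1}^4e^{H_n(\theta,D_{k,l})}\le e^{24A\theta}.$$

The third inequality uses $\cosh\ge1$ and $1+\sum b_l\le\prod(1+b_l)$ for $b_l\ge0$. Consequently

$$P^*\{|T_n|>48A+2R+2\}\le2e^{-(R+1)\theta_n^*},$$

which is summable. Together with (2.4) and (2.6), this proves the theorem. $\square$

**Proof of Theorem 2.** By Theorem 1, (1.2) is equivalent to

$$\sum_nP^*\{|\mu_n-EX|>\eta\}<\infty\quad\text{a.s. for every }\eta>0.\tag{2.9}$$

Write $Z_j=\max(1,|X_j|)$ and $G_n(x)=n^{-1}\#\{j\le n:Z_j\ge x\}$. The function $\phi_n$ is non-decreasing in both arguments and non-increasing in $\varepsilon$.

*Necessity.* By non-degeneracy there are $b,\pi_0>0$ such that almost surely $P^*\{X_{J_{n,1}}-X_{J'_{n,1}}\ge b\}\ge\pi_0$ for large $n$. Let $0<\delta<1$. Prescribing the first $\lceil\delta m\rceil$ differences and using the symmetry of the rest, we get $P^*\{S_n-S_n'\ge b\delta m\}\ge\pi_0^{\delta m+1}/2$. Since $\delta$ is arbitrary, (2.9) implies

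$$\sum_ne^{-\delta m(n)}<\infty\quad\text{for every }\delta>0.\tag{2.10}$$

It suffices to treat $\varepsilon\le1/16$. Choose $L\ge2$ such that $g(x)=(|x|-L/2)^+$ has $Eg(X)<\varepsilon/8$. The function $g$ is 1-Lipschitz, and $ZI(Z\ge L)\le2g(X)$. For large $n$, Markov's inequality gives $P^*\{\sum_ig(X_{J'_{n,i}})\le\varepsilon m/4\}\ge1/2$. By the contraction principle,

$$\begin{aligned}P_n&:=P^*\Big\{\sum_{i\le m}Z_{J_{n,i}}I(Z_{J_{n,i}}\ge L)\ge\varepsilon m\Big\}\\&\le2P^*\Big\{\sum_{i\le m}\big(g(X_{J_{n,i}})-g(X_{J'_{n,i}})\big)\ge\frac{\varepsilon m}4\Big\}\le4P^*\Big\{|S_n-S_n'|\ge\frac{\varepsilon m}4\Big\}.\end{aligned}$$

Hence $\sum P_n<\infty$ a.s.

For $x\ge1$ let $r=\lceil\varepsilon m/x\rceil$. Requiring a success in each of $r$ disjoint groups of $\lfloor m/r\rfloor$ trials gives

$$P\{\operatorname{Bin}(m,\pi)\ge r\}\ge\big(\tfrac12\min\{1,\pi\lfloor m/r\rfloor\}\big)^r\ge\tfrac14\phi_n(x,2\pi).\tag{2.11}$$

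The last step is immediate for $r=1$. For $r\ge2$ it follows from $\lfloor m/r\rfloor\ge x/(4\varepsilon)\ge4x$.

For those $n$ for which it is possible, choose any $x_n\ge L$ with $G(x_n)\ge1/n$. By (2.11), $\sum\phi_n(x_n,2G_n(x_n))\le4\sum P_n<\infty$ a.s. The Paley–Zygmund inequality gives $P\{2G_n(x_n)\ge G(x_n)\}\ge1/8$. Integrating the series over an event of probability at least $15/16$ on which it is bounded, we obtain $\sum\phi_n(x_n,G(x_n))<\infty$. The $x_n$ can be chosen to attain at least half the supremum over the admissible $x\ge L$. For $x<L$ we have $\phi_n\le2^{-\varepsilon m/L}$, which is summable by (2.10). This proves (1.5).

For $j\le n$ with $Z_j\ge L$, consider the event that $j$ is drawn at least $\lceil\varepsilon m/Z_j\rceil$ times. Upper tail events of distinct multinomial counts are negatively correlated (Joag-Dev and Proschan, 1983). If $W$ is the sum of their probabilities, the Cauchy–Schwarz inequality therefore gives $P_n\ge W/(1+W)$. Now (2.11) yields

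$$\sum_n\sum_{j\le n}\phi_n(Z_j,1/n)<\infty\quad\text{a.s.}\tag{2.12}$$

Here the terms with $Z_j<L$ can be included, because for large $n$ they total at most $n(L/n)^{\varepsilon m/L}$, and $m(n)\to\infty$ by (2.10). The variables $\sum_{n\in B_k}\phi_n(Z_j,1/n)$, indexed by $j\in D_k$, $k\geq1$, are independent. So (1.4) follows from the series test.

*Sufficiency.* Condition (1.4) gives (2.12), by the series test applied to the same variables with $j<2^{k+1}$. Condition (1.5) gives (2.10), on taking $x=1$.

We first show that almost surely, for all large $k$ and all dyadic $x$,

$$\#\{j<2N:Z_j\ge x\}\le16NG(x)+\sqrt{N/x}.\tag{2.13}$$

For $x>N$ the left side eventually vanishes, since $\max_{j\le n}Z_j=o(n)$ a.s. For $x\le N$, the bound $P\{\operatorname{Bin}(n,\pi)\ge t\}\le(en\pi/t)^t$ shows that (2.13) fails with probability at most $4eNG(x)2^{-\sqrt{N/x}}$. The sum of these bounds over dyadic $N\ge x$ is $O(xG(x))$, which is summable over dyadic $x$. This proves (2.13).

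Fix $0<\eta<1/5$, put $\varepsilon=\eta/8$, and choose a dyadic $L$ with $E(Z;Z\ge L)<\eta^2/2$. Let $n$ be large and write $u_x=xG_n(x)$. By the ordinary strong law, the sum of $u_x$ over dyadic $x\ge L$ is at most $\eta^2$. We split the resampled values into three ranges.

The sample mean of the $X_jI(Z_j<L)$ is eventually within $\eta$ of $EX$. By Hoeffding's inequality, their bootstrap mean differs from their sample mean by more than $\eta$ with $P^*$-probability at most $2\exp(-\eta^2m/(2L^2))$. This is summable by (2.10).

The $P^*$-probability of drawing some $Z_j\ge\varepsilon m$ is at most

$$\sum_{j\le n}\min(1,m/n)I(Z_j\ge\varepsilon m)\le\frac2\varepsilon\sum_{j\le n}\phi_n(Z_j,1/n),$$

which is summable by (2.12).

For the remaining range, let $\mathcal X$ be the set of dyadic $x\in[L,\varepsilon m)$ with $u_x>0$. We may suppose it is non-empty. Put $\zeta_i=\sum_{x\in\mathcal X}xI(x\le Z_{J_{n,i}}<2x)$. The draws with $L\le Z_{J_{n,i}}<\varepsilon m$ contribute at most $2\sum\zeta_i$ in absolute value to $S_n$. With $\lambda=\min_{x\in\mathcal X}x^{-1}\log(1/u_x)$,

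$$E^*e^{\lambda\zeta_1/4}-1\le\frac\lambda4\sum_{x\in\mathcal X}u_xe^{\lambda x/4}\le\lambda\eta .$$

Indeed, the terms of the sum with $x\le1/\lambda$ total at most $2\eta^2$. Each other term is at most $u_x^{1/2}e^{-\lambda x/4}\le\eta e^{-\lambda x/4}$, and $\sum_{i\ge0}e^{-2^i/4}<2$. Hence

$$P^*\Big\{\sum_{i\le m}\zeta_i\ge8\eta m\Big\}\le e^{-\lambda\eta m}=\max_{x\in\mathcal X}u_x^{\eta m/x}.\tag{2.14}$$

For $x\in\mathcal X$ put $t=x\max\{G(x),1/n\}$. If $t\le1$, then (2.13) gives $u_x\le18\sqrt t$. Since $u_x\le\eta^2<1/18$, in all cases $u_x^4\le\min(1/2,t)$. Moreover $\eta m/x\ge4\lceil\varepsilon m/x\rceil$, and some $Z_j$, $j\le n$, is at least $x$. Therefore

$$u_x^{\eta m/x}\le\phi_n\big(x,\max\{G(x),1/n\}\big)\le\beta_n+\sum_{j\le n}\phi_n(Z_j,1/n),$$

and the bounds in (2.14) are summable.

Altogether, $\sum P^*\{|\mu_n-EX|>18\eta\}<\infty$ a.s., which proves (2.9). $\square$

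**Proof of the Corollary.** (a) If (1.6) fails, choose $x_i\ge1$ with $w(x_i)\ge4^ix_i^{p/q}$, $i\ge1$. Give $X$ mass $2^{-i-1}x_i^{-p/q}$ at $3x_i^{1/q}$, adding masses at coinciding points, and put the rest at $0$. Then $0$ is a median and $E|X|^p<\infty$. But (2.3) fails for $c_n=m(n)^{1/q}$, so the asserted convergence fails by Step 1.

Conversely, assume (1.6) and $E|X|^p<\infty$. Since $\#\{n:m(n)\le x\}\le w(x)$, we have $\sum m(n)^{-r}<\infty$ for $r>p/q$. For each $\delta>0$, (2.3) holds with $2c_n=\delta m^{1/q}$, and hence so does (2.4).

Truncate the observations at $\delta m^{1/q}$, divide by $m^{1/q}$, and put $s=\min(p,2)>q$. Almost surely, the variance $v$ of the resulting bootstrap sum and the change in its mean due to truncation are both $O(m^{1-s/q})$. By the inequality of Bennett (1962), a sum of independent centred terms bounded by $2\delta$, with total variance $v$, exceeds $\eta$ in absolute value with probability at most

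$$2\big(ev/(2\delta\eta)\big)^{\eta/(2\delta)}.$$

For each $\eta>0$ this is summable when $\delta$ is small enough. The Borel–Cantelli lemma completes the proof.

(b) Assume (1.7), let $X$ be integrable and non-degenerate, and fix $\varepsilon>0$. For any $b\geq1$, at most $C^{1+2M/b}$ integers $n\ge b$ have $M\le m(n)<2M$. Taking $b$ large gives (2.10). Choose $\kappa\ge2$ with $\kappa^{\varepsilon/2}\ge2C^2$. The same count gives, for $x\ge1$,

$$\Sigma(x):=\sum_{n\ge\kappa x}m(n)\kappa^{-\varepsilon m(n)/(2x)}\le2C\sum_{M\text{ dyadic}}M2^{-M/x}\le C'x .$$

When $\pi x\le1/\kappa$ we have $\phi_n(x,\pi)\le\pi m\kappa^{1-\varepsilon m/x}$. Separating the blocks with $2^k<\kappa Z$, we see that the series (1.4) is at most $E(2\kappa Z+\kappa\Sigma(Z))<\infty$.

For (1.5), take $L$ such that $xG(x)\le1/\kappa$ for $x\ge L$. The range $x<L$ is covered by (2.10). If $x\ge L$ and $G(x)\ge1/n$, then $n\ge\kappa x$. Rounding $x$ down to a dyadic number shows that this range contributes at most $2\kappa\sum_{x\text{ dyadic}}G(x)\Sigma(x)<\infty$. Theorem 2 now gives (1.2).

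Conversely, suppose that (1.2) holds for every integrable $X$ but (1.7) fails. By (2.10), $s=\sum2^{-m(n)}$ is finite, so the count in (1.7) is at most $s4^M$. For $i\ge2$ put $\gamma=2^{-i}$, and choose $M,t\geq1$ for which the count exceeds

$$\max\{(4s+4)^{1/\gamma},\ i\gamma^{-3/\gamma}\}^t .$$

Then $M>t/\gamma$, so $x_i=\gamma M/t>1$. Give $X$ mass $t/M=2^{-i}/x_i$ at $x_i$ for each $i$, and put the rest at $0$. This $X$ is integrable and non-degenerate.

Each $n$ counted at stage $i$ has $G(x_i)\ge t/M\ge1/n$. With $\varepsilon=1$ it therefore has $\beta_n\ge\gamma^{3t/\gamma}$. Thus $\sum\beta_n\ge i$ for every $i$, contradicting Theorem 2.

(c) If $m(n)\ge cn^{q/p}$, then $w(x)\le2(x/c)^{p/q}$. If $m(n)\ge cn\log n$, then $m(n)\le tn$ forces $n\le e^{t/c}$.

Now let the sizes be non-decreasing. Then $n\le w(m(n))$, which gives the converse for (1.6). The integers $n'\in[n/2,n]$ satisfy $m(n')\le tn'$ with $t=\max\{1,2m(n)/n\}$, so (1.7) implies

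$$n/2\le(1+\log_2m(n))\,C^t.$$

For large $n$ with $m(n)\le n^2$ this forces $t\ge c\log n$. Hence $\liminf m(n)/(n\log n)>0$. $\square$
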